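# Covariance-Optimal Combinatorial Semi-Bandits with Few Linear Oracle Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the regret of a stochastic combinatorial semi-bandit depends on its action set $\mathcal A\subseteq\{0,1\}^d$ and noise covariance $\Sigma$, and how many oracle queries it takes to attain that dependence. The rate currently regarded as near-optimal can be too small by a polynomial factor, or too large by an arbitrary factor. We replace it with a Gaussian width $\Gamma(\mathcal A,\Sigma)$. For every $\mathcal A$ and $\Sigma$, we prove that some subset of $\mathcal A$ forces regret $\Gamma\sqrt T/\mathrm{polylog}(d)$ on every adaptive algorithm. We also give a polynomial-time algorithm that does not know $\Sigma$, makes $\tilde O(d)$ queries in total to a linear optimization oracle, and has regret $\tilde O(\Gamma\sqrt T)$ after a polynomial burn-in. Up to logarithmic factors, it therefore matches every valid regret bound that is monotone in the action set. The lower bound also holds for linear bandits.

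## 1 Introduction

In a combinatorial semi-bandit, an agent repeatedly chooses a feasible set of at most $m$ out of $d$ base arms, observes their outcomes, and collects their sum. The outcomes are often correlated, as with delays on neighboring links or demands for related products. Choosing a set requires a combinatorial solver, which is modeled as an oracle. A good algorithm should exploit the correlations and call the solver rarely.

Kim, Vojnović and Oh (2025) brought these goals together. With $O(d^2\log(Tm))$ queries to a nonlinear oracle, they attain the asymptotic regret $\tilde O(\sqrt{ST})$ of Zhou et al. (2024), where
$$S=\sum_{i\in[d]}\max_{a\in\mathcal A:\,i\in a}\sigma_i^2(a),\qquad \sigma_i^2(a)=\sum_{j\in a}(\Sigma_{ij})_+ .$$
This rate is called near-optimal because it is tight for specially chosen action sets. It does not describe the problem in general. Its $\tilde O$ hides a factor $\log T+d\log\log T$, which is of order $\log T$ only at exponentially large horizons. It also treats positive correlation as harmful, although a shock shared by several arms can be cancelled by comparing them.

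We determine the best covariance-dependent bound among all bounds that, like $\sqrt{mdT}$ and $\sqrt{ST}$, do not decrease when actions are added. Table 1 places our results beside earlier ones.

- **A lower bound for every action set and covariance.** Up to logarithmic factors, the hardest subset of $\mathcal A$ has minimax regret $\Gamma\sqrt T$, where $\Gamma$ is defined by a fixed experimental design. The lower bound allows full adaptivity, unlimited computation and knowledge of $\Sigma$.
- **A matching algorithm with $\tilde O(d)$ linear queries.** The design problem behind $\Gamma$ is nonlinear in the actions. We show that it suffices to collect the maximizers of suitably drawn random linear objectives.
- **An extension to linear bandits.** The same lower bound holds under full-bandit feedback for every finite set of vectors.

**Table 1.** Leading terms of gap-free regret. Bounds marked † are asymptotic in $T$.

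| Algorithm | Regret | Oracle | Adaptivity | Queries |
|---|---|---|---|---|
| `CUCB` (Kveton et al., 2015) | $\tilde O(\sqrt{mdT})$ | linear | $\Theta(T)$ | $\Theta(T)$ |
| `OLS-UCB-C` (Zhou et al., 2024) | $\tilde O(\sqrt{ST})$† | nonlinear | $\Theta(T)$ | $\Theta(T)$ |
| `AROQ-C-CMAB` (Kim et al., 2025) | $\tilde O(\sqrt{ST})$† | nonlinear | $O(d^2\log(Tm))$ | $O(d^2\log(Tm))$ |
| `SROQ-C-CMAB` (Kim et al., 2025) | $\tilde O\big(\sqrt{dT\max_a\sum_{i\in a}\sigma_i^2(a)}\big)$† | nonlinear | $\Theta(\log\log T)$ | $O(d^2\log\log T)$ |
| `DROQ-C-CMAB` **(Theorem 1)** | $\tilde O(\Gamma\sqrt T)$ | linear | $\tilde O(d)$ | $\tilde O(d)$ |
| Any algorithm, on the hardest subset **(Theorem 2)** | $\tilde\Omega(\Gamma\sqrt T)$ | any | any | any |

**Related Work.** Chen et al. (2013) and Kveton et al. (2015) established the basic guarantees for stochastic semi-bandits. Combes et al. (2015) exploited independence. Degenne and Perchet (2016), Perrault et al. (2020) and Zhou et al. (2024) developed covariance-dependent bounds.

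The closest methods are those of Katz-Samuels et al. (2020) and Wagenmaker et al. (2021), who choose designs by minimizing a Gaussian width. We take from them this objective, the normalization of actions by estimated gaps, and the use of bisection with a linear oracle. The width lower bound of Katz-Samuels et al. concerns non-interactive maximum likelihood. Maiti et al. (2026) treat non-adaptive designs in linear bandits and exhibit a set on which adaptivity gains a polynomial factor. Our lower bound shows that such a gain cannot persist on all subsets. General characterizations through the decision-estimation coefficient (Foster et al., 2021) leave an estimation-complexity factor between their upper and lower bounds, and here that factor can be polynomial.

Maximizing over subproblems is familiar from hereditary discrepancy (Lovász et al., 1986) and differential privacy (Nikolov et al., 2013). Our proof also draws on soft covering (Wyner, 1975), the variational view of strong data processing (Ahlswede and Gács, 1976; Anantharam et al., 2013), and Pisier's inequality.

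## 2 Problem Formulation

Let $\mathcal A\subseteq\{0,1\}^d$ and $m=\max_{a\in\mathcal A}\|a\|_0$. We assume $|\mathcal A|\ge2$ and $T\ge2$, and we discard arms that belong to no action. Outcome vectors $y_t$ are i.i.d. with mean $\mu\in[-1,1]^d$ and covariance $\Sigma$. Each coordinate of $y_t-\mu$ is $1$-sub-Gaussian, and the coordinates may be arbitrarily dependent. This covers outcomes in $[0,1]^d$, as well as Gaussian outcomes with $\Sigma_{ii}\le1$. After playing $a_t$, the agent earns $\langle a_t,y_t\rangle$ and sees $y_{t,i}$ for $i\in a_t$.

**Regret.** Let $a^*$ maximize $\langle a,\mu\rangle$. Set $\Delta_a=\langle a^*-a,\mu\rangle$ and $\mathcal R(T)=\mathbb E\sum_{t\le T}\Delta_{a_t}$. Let $\mathcal R^*_T(\mathcal B,\Sigma)$ be the minimax regret over $\mu\in[-1,1]^d$ when the action set is $\mathcal B$ and the noise is Gaussian with known covariance $\Sigma$. The *hereditary minimax regret* is
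$$\mathcal R^{\rm her}_T(\mathcal A,\Sigma)=\max_{\emptyset\ne\mathcal B\subseteq\mathcal A}\mathcal R_T^*(\mathcal B,\Sigma).$$
It is the smallest upper bound on $\mathcal R^*_T$ that is monotone in the action set.

**Combinatorial Optimization.** The oracle maps $v\in\mathbb R^d$ to some $\mathcal O(v)\in\arg\max_{a\in\mathcal A}\langle a,v\rangle$. It accepts no side constraints or nonlinear objectives.

**Oracle Efficiency.** As in Kim et al. (2025), query complexity counts all oracle calls, and adaptivity complexity counts sequential rounds of calls.

**Additional Notation.** The letters $c,C,C_1,\dots$ denote positive absolute constants, and $\lesssim$ hides such a constant. We write $g$ for a standard Gaussian vector and $\mathsf I$ for mutual information.

## 3 Oracle-Efficient Algorithm and Regret Analysis

### 3.1 The Hereditary Design Width

Suppose $\Sigma\succ0$, and let $\Sigma_a$ be its principal submatrix on the arms of $a$. The *information matrix* $F_a$ is $\Sigma_a^{-1}$, padded with zeros to size $d\times d$. A *design* on $\mathcal B$ is a distribution $\pi$ on $\mathcal B$ such that the range of $V_\pi=\sum_a\pi_aF_a$ contains $\mathcal B$. With $V_\pi^\dagger$ the pseudoinverse, define
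$$\gamma(\mathcal B,\Sigma)=\inf_\pi\ \mathbb E_{\xi\sim N(0,V_\pi^\dagger)}\max_{a\in\mathcal B}\langle a,\xi\rangle,\qquad \Gamma(\mathcal A,\Sigma)=\max_{\emptyset\neq\mathcal B\subseteq\mathcal A}\gamma(\mathcal B,\Sigma).$$
Thus $\gamma/\sqrt T$ measures the uniform error of generalized least squares under the best fixed allocation of $T$ rounds.

**Proposition 1.**

1. Always, $\Gamma\le\min\big\{\sqrt{2S\log|\mathcal A|},\ \sqrt{2m\operatorname{tr}(\Sigma)\log(2d)}\big\}$.
2. Let $\Sigma=I$, and let each action pick one arm from each of $m$ blocks of size $d/m\ge2$. Then $S=d$, while $\Gamma\ge\sqrt{md/(2\pi)}$.
3. Let $\Sigma=(1-\delta)\mathbf 1\mathbf 1^\top+\delta I$ with $0<\delta\le1/2$, and let $\mathcal A$ consist of all $m$-sets containing arm $1$, where $2\le m<d$. Then $S\ge md/2$, while $\Gamma\le2\sqrt{\delta md\log(2d)}$.

*Proof.* See Appendix A.2. ∎

### 3.2 Design by Rare Oracle Queries

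Algorithm 1 works in epochs with accuracy $\epsilon=2m,m,m/2,\dots$. Given an estimate $\hat\mu$, it sets
$$\hat a=\mathcal O(\hat\mu),\qquad \hat\Delta_a=\langle\hat a-a,\hat\mu\rangle,\qquad w_a=\frac{\epsilon}{\epsilon+\hat\Delta_a},\qquad p_a=w_a(a-\hat a).$$
It then builds a list of actions whose weighted information matrix $V$ makes
$$f(V)=\mathbb E\max_{a\in\mathcal A}\langle p_a,V^{-1/2}g\rangle$$
small. The list grows by a Gaussian perturbed-leader rule (cf. Kalai and Vempala, 2005). This rule works because $\Gamma$ is hereditary: if almost all perturbed leaders were uninformative, they would themselves form a subset of design width greater than $\Gamma$.

The algorithm takes a resolution $\lambda\in(0,1]$. Put
$$L=\log(2dT/\lambda),\qquad K=\lceil C_1dL^2\rceil,\qquad N_0=2\lceil C_2m^2L/\lambda^2\rceil .$$
The constants $C_1,C_2,C_3$ are chosen sufficiently large, in that order. There are two subroutines.

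*Calibration of $a$.* Play $a$ for $N_0$ rounds. Let $\hat\Sigma_a$ be the average of $\frac12(y-y')(y-y')^\top$ over disjoint pairs of these observations. Return the zero-padded inverse $J$ of $\hat\Sigma_a+2\lambda I$.

*Maximization of $\langle p_a,\xi\rangle$.* The action $\mathcal O(\xi+t\hat\mu)$ has ratio $\langle a-\hat a,\xi\rangle/(\epsilon+\hat\Delta_a)\ge t$ whenever any action does. Run $\lceil C_2L\rceil$ bisection steps on $t\in[0,\|\xi\|_1/\epsilon]$, and return the best action seen, including $\hat a$.

> **Algorithm 1: Design by Rare Oracle Queries for Covariance-adaptive CMAB (`DROQ-C-CMAB`)**
>
> **Initialize:** $\hat\mu=0$, $\epsilon=2m$, and $b_i=\mathcal O(e_i)$ for $i\in[d]$. Stop whenever round $T$ ends.
>
> **While** $\epsilon\ge1/T$:
> 1. Query $\hat a$. Start a list with $K$ copies of $\hat a$, followed by $b_1,\dots,b_d$. Calibrate each entry, and let $V$ be the sum of $w_aJ$ over the list.
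> 2. Repeat $K$ times: draw $\xi\sim N(0,V^{-1})$, find $a$ maximizing $\langle p_a,\xi\rangle$, calibrate and append it, and set $V\leftarrow V+w_aJ$.
> 3. Let $\hat f$ be the average of $\max_a\langle p_a,\xi\rangle$ over $K$ fresh draws. Set $N=\lceil C_3L\hat f^2/\epsilon^2\rceil$.
> 4. In list order, play each entry $\lceil Nw_a\rceil+N_0$ times.
> 5. Using only the rounds of step 4, set $W=\sum_tJ_t$ and $\hat\mu=W^{-1}\sum_tJ_ty_t$, where $J_t$ is the matrix of the entry played. Halve $\epsilon$.
>
> Play $\mathcal O(\hat\mu)$ in all remaining rounds.

**Theorem 1.** Algorithm 1 has query and adaptivity complexities $O(dL^4)$, uses polynomially many arithmetic operations, and satisfies
$$\mathcal R(T)=O\Big(\Gamma(\mathcal A,\Sigma+\lambda I)\sqrt{TL}+dm^3\lambda^{-2}L^4\Big).$$

*Proof.* See Appendix A.3. ∎

The covariance may be singular. If $\Sigma\succeq\lambda I$, then $\Gamma(\mathcal A,\Sigma+\lambda I)\le\sqrt2\,\Gamma(\mathcal A,\Sigma)$.

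**Comparison to Previous Work.** By Proposition 1, the leading term is never worse than $\tilde O(\sqrt{mdT})$, and it can be arbitrarily smaller than $\sqrt{ST}$. Relative to the covariance-adaptive algorithms of Kim et al. (2025), the query count falls from quadratic to nearly linear in $d$, and every query is linear. Their scheduled algorithm retains a smaller adaptivity complexity, and their query bounds grow more slowly in $T$.

## 4 A Matching Lower Bound

**Theorem 2.** For every $\mathcal A$, every $\Sigma\succ0$ with $\Sigma_{ii}\le1$, and every $T\ge16md^2$,
$$\mathcal R_T^{\rm her}(\mathcal A,\Sigma)\ge\frac{c\,\Gamma(\mathcal A,\Sigma)\sqrt T}{\log^{11/2}(ed)}.$$

*Proof.* See Appendix A.4. ∎

The difficulty is that an adaptive learner need not estimate every action. It may evaluate a large group cheaply and then discard it. We prevent this by hiding one good action in a random list of decoys. If the learner succeeds on all such lists, we obtain a compression scheme for the convex hull of the actions. Pisier's inequality shows that a set of large design width cannot be compressed that far.

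**Corollary 1.** Suppose $\Sigma\succeq\lambda I$, $\Sigma_{ii}\le1$ and $T\ge C(d/\lambda)^9$. Then
$$\frac{c\,\Gamma\sqrt T}{\log^{11/2}(ed)}\le\mathcal R_T^{\rm her}(\mathcal A,\Sigma)\le C\,\Gamma\sqrt{T\log T}.$$
Moreover, let $\Psi(\mathcal A,\Sigma,T)$ be any upper bound on $\mathcal R_T^*$ that is monotone in $\mathcal A$. Then Algorithm 1 has regret $O\big(\Psi\sqrt{\log T}\log^{11/2}(ed)\big)$.

*Proof.* Every design has $V_\pi\preceq I/\lambda$, so any two distinct actions show that $\Gamma\ge\sqrt{\lambda/(2\pi)}$. The additive term in Theorem 1 is therefore absorbed at these horizons. Apply Theorem 1 to each subset and combine with Theorem 2. The last claim follows from $\Psi\ge\mathcal R_T^{\rm her}$. ∎

**Remark 1.** The hard action set is a subset of $\mathcal A$, the noise is Gaussian, and the means may have either sign. We do not determine $\mathcal R_T^*(\mathcal A,\Sigma)$ for the full set, which may be smaller because additional actions supply information.

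## 5 Extension to Linear Bandits

Let $\mathcal A\subset\mathbb R^d$ be finite, and suppose that playing $a$ reveals only $\langle a,\mu\rangle$ plus standard Gaussian noise. Define $\Gamma$ as before, with $F_a=aa^\top$. Put
$$\ell=\log(ed)+\log\log(e|\mathcal A|).$$

**Theorem 3.** For $T\ge16d^2$, there is a subset $\mathcal C\subseteq\mathcal A$ on which every algorithm has regret at least $c\,\Gamma\sqrt T/\ell^{11/2}$ for some $\mu$ with $\max_{a\in\mathcal C}|\langle a,\mu\rangle|\le1$.

*Proof.* See Appendix A.4. ∎

## 6 Conclusion

One design quantity determines the hereditary minimax regret for every action set and nonsingular covariance, up to logarithmic factors. It can be attained without knowing the covariance, using nearly linearly many linear oracle queries. The minimax regret of an individual action set remains open, as does the least adaptivity complexity needed to attain $\Gamma$.

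## A Appendix

### A.1 Gaussian Preliminaries

We use the following standard facts; see Ledoux and Talagrand (1991) for (G2) and (G4).

**(G1)** If $h$ is convex and $\xi$ is a centered Gaussian, then $\mathbb Eh(\xi)$ is nondecreasing in the covariance of $\xi$.

**(G2)** If $h$ is $r$-Lipschitz, then $h(g)-\mathbb Eh(g)$ is $r$-sub-Gaussian and has variance at most $r^2$.

**(G3)** For a finite set $P$, let $h(x)=\max_{p\in P}\langle p,x\rangle$, with maximizer $p(x)$. The matrix $H=\mathbb E[p(g)g^\top]$ is the Hessian at zero of the convex function $x\mapsto\mathbb Eh(x+g)$. Hence $H\succeq0$ and $\operatorname{tr}H=\mathbb Eh(g)$. If $0\in P$, then $\max_{p\in P}\|p\|\le\sqrt{2\pi}\,\mathbb Eh(g)$.

**(G4)** (Sudakov.) A bounded set $X$ can be covered by $\exp\big(C(\mathbb E\sup_{x\in X}\langle x,g\rangle)^2/\rho^2\big)$ Euclidean balls of radius $\rho$.

**(G5)** (Pisier, 1989, Chapter 2.) If $G$ maps $\mathbb R^d$ measurably into the unit ball of an $n$-dimensional normed space, then $\mathbb E\big\|\sum_ig_i\,\mathbb E[g_iG(g)]\big\|\le C\log(2n)$.

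### A.2 Proof of Proposition 1

Fix $\mathcal B$ and restrict attention to its arms. Let $q_i$ and $q_{ij}$ be the inclusion probabilities of arms and pairs under $\pi$. Coordinatewise sample means are linear and unbiased, so the Gauss–Markov theorem gives $V_\pi^{-1}\preceq\Omega$, where $\Omega_{ij}=q_{ij}\Sigma_{ij}/(q_iq_j)$. By (G1), we may bound the width using $\xi\sim N(0,\Omega)$.

For positive weights $s_i$, choose $\pi$ to maximize $\sum_is_i\log q_i$. First-order optimality gives $\sum_{i\in a}s_i/q_i\le\sum_is_i$ for every $a\in\mathcal B$.

With $s_i=\max_{a\ni i}\sigma_i^2(a)$, the inequality $q_{ij}\le q_j$ gives $a^\top\Omega a\le S$. The Gaussian maximal inequality yields the first bound. With $s_i=\Sigma_{ii}$, Cauchy–Schwarz gives
$$\langle a,\xi\rangle\le\sqrt{m\operatorname{tr}\Sigma}\ \max_i|\xi_i|/\sqrt{\Omega_{ii}},$$
which yields the second.

In part 2, $V_\pi=\operatorname{diag}(q)$, and each block has an arm with $q_i\le m/d$. Each block therefore contributes at least $\sqrt{d/(2\pi m)}$ to the width.

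In part 3, $\langle a-b,\mu\rangle=\sum_{i\ne1}(a_i-b_i)(\mu_i-\mu_1)$ for all actions $a,b$. Whenever arm $i$ is played we observe $y_i-y_1$, which has variance $2\delta$. Repeat the argument for the second bound with the sample means of these differences. The claims about $S$ follow directly from its definition. ∎

### A.3 Proof of Theorem 1

In this subsection, $F_a$ and $\Gamma$ refer to $\Sigma+\lambda I$. For the analysis, let the epochs continue beyond round $T$. We show that, with high probability, every epoch starts with
$$|\hat\Delta_a-\Delta_a|\le\tfrac12(\Delta_a+\epsilon)\quad\text{for all }a\in\mathcal A.\tag{1}$$
This holds initially. Fix an epoch that starts with (1). In particular, $\epsilon+\hat\Delta_a\le6m$.

**Calibration.** Products of sub-Gaussian variables are sub-exponential. By Bernstein's inequality, with probability at least $1-e^{-2L}$, all calibrations in the epoch have entrywise error at most $\lambda/m$. On this event,
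$$\tfrac13F_a\preceq J\preceq F_a\ \text{ for each entry},\qquad V\succeq\tfrac K3F_{\hat a},\qquad \frac{I}{36m^2T}\preceq V\preceq\frac{3K}{\lambda}I.\tag{2}$$
The last lower bound comes from the entries $b_i$.

**Exactness of bisection.** We use an isolation argument in the style of Beier and Vöcking (2006). For an arm $i$, compare the best ratio among actions that agree with $\hat a$ at $i$ with the best ratio among those that disagree. Given the other coordinates of $\xi$, the first is constant. The second is monotone in $\xi_i$, with absolute slope at least $1/(6m)$. The conditional density of $\xi_i$ is at most $\sqrt{V_{ii}}$. So the two values are within $\delta$ with probability at most $12m\delta\sqrt{V_{ii}}$.

If this happens for no $i$, every $\delta$-optimal action is optimal. By (2), $V_{ii}\le e^{O(L)}$, and $\|\xi\|_1/\epsilon\le e^{O(L)}$ with high probability. For large $C_2$, all $2K$ bisections are therefore exact with probability $1-O(e^{-2L})$. We may thus analyze the algorithm with exact maximizers.

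For a given $V$, write
$$h(x)=\max_a\langle V^{-1/2}p_a,x\rangle,\qquad f=f(V),\qquad \tilde F_b=V^{-1/2}F_bV^{-1/2}.$$
Let $a(x)$ be the maximizer, and let $H$ be as in (G3). Since $p_{\hat a}=0$, the function $h$ is nonnegative and $r$-Lipschitz with $r\le\sqrt{2\pi}f$.

**Lemma 1 (Perturbed Leaders Are Informative).** Let $s=f^2/(5408\,\Gamma^2)$. If $V\succeq KF_{\hat a}/3$ and $s\ge3/K$, then
$$\mathbb P\big(w_{a(g)}\operatorname{tr}(H\tilde F_{a(g)})>sf\big)\ge1/288.$$

*Proof.* Let $\mathcal C=\{b:w_b\operatorname{tr}(H\tilde F_b)\le sf\}$. It contains $\hat a$. For $j\ge0$, put
$$\mathcal C_j=\{\hat a\}\cup\{b\in\mathcal C:2^{-j-1}<w_b\le2^{-j}\}.$$
Choose a design $\pi_j$ on $\mathcal C_j$ of width at most $2\Gamma$, and define
$$B=sI+\sum_{j\ge0}2^{-3j/2}\,V^{-1/2}V_{\pi_j}V^{-1/2}.$$
Then $\operatorname{tr}(HB)\le sf(1+2\sum_j2^{-j/2})\le8sf$. Let $\xi'=V^{-1/2}B^{-1/2}g$. Jensen's inequality in an eigenbasis of $B$, with weights given by the diagonal of $H/f$, shows that
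$$\mathbb E\langle p_{a(g)},\xi'\rangle=\operatorname{tr}(HB^{-1/2})\ge f/\sqrt{8s}=26\,\Gamma.\tag{3}$$

The precision matrix of $\xi'$ dominates $2^{-3j/2}V_{\pi_j}$ for each $j$. By (G1), the event $a(g)\in\mathcal C$ contributes at most
$$\sum_j2^{-j}\,\mathbb E\max_{b\in\mathcal C_j}\langle b-\hat a,\xi'\rangle\le2\Gamma\sum_j2^{-j/4}\le13\,\Gamma$$
to (3). Its complement therefore contributes at least $f/(2\sqrt{8s})$. Since $B\succeq sI$, (G1) and (G2) give $\mathbb Eh(B^{-1/2}g)^2\le(f^2+r^2)/s\le9f^2/s$. Cauchy–Schwarz now gives $\mathbb P(a(g)\notin\mathcal C)\ge1/288$. ∎

**Lemma 2 (Small Updates).** If $B\succeq0$ and $\operatorname{tr}B\le\eta\le1/4$, then
$$f(V+V^{1/2}BV^{1/2})\le f-\tfrac18\operatorname{tr}(HB)+fe^{-1/(16\eta)}.$$

*Proof.* Let $\bar h(x)=\mathbb Eh(x+g/\sqrt2)$ and $q(x)=\operatorname{tr}(\nabla^2\bar h(x)B)$. Then $0\le q\le\sqrt2r\eta$. For $t\in[0,1]$, let $X_t\sim N(0,(I+tB)^{-1}-I/2)$ and $\psi(t)=\mathbb E\bar h(X_t)$. We have $\psi(0)=f$, and we must bound $\psi(1)$.

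The covariance of $X_t$ has derivative at most $-B/2$, so $\psi'(t)\le-\frac14\mathbb Eq(X_t)$. Its precision lies between $2I$ and $2I+8B$. The density ratio of $X_t$ to $X_0$ is therefore at least $e^{-4x^\top Bx}$, which exceeds $1/2$ when $x^\top Bx\le1/8$.

Since $\mathbb E\exp(X_0^\top BX_0/(2\eta))\le\sqrt2$, the last condition fails for $X_0$ with probability at most $\sqrt2e^{-1/(16\eta)}$. Using $\mathbb Eq(X_0)=\operatorname{tr}(HB)$, we obtain
$$\mathbb Eq(X_t)\ge\tfrac12\operatorname{tr}(HB)-r\eta e^{-1/(16\eta)}.$$
Integrate over $t$. ∎

**Lemma 3 (Quality of the Design).** With probability $1-O(e^{-2L})$, step 2 ends with $f(V)\lesssim\Gamma/\sqrt K$, and step 3 gives $|\hat f-f(V)|\le f(V)/2$.

*Proof.* The value $f$ never increases. If $s<3/K$ at any point, the first claim holds. Otherwise, while (2) holds, each iteration has conditional probability at least $1/288$ of the event in Lemma 1. Call such an iteration successful. By Azuma's inequality, outside an event of probability $e^{-cK}$, there are at least $K/600$ successes.

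Let $\eta=1/(16\log(16K))$. For a successful iteration, put $B=w_aV^{-1/2}JV^{-1/2}$. If $\operatorname{tr}B>\eta$, then $\log\det V$ increases by at least $\eta/2$. By (2), this happens at most
$$(2d/\eta)\log(108m^2TK/\lambda)\le K/1200$$
times, for large $C_1$.

At every other success, $\operatorname{tr}(HB)\ge sf/3$ and $e^{-1/(16\eta)}\le s/48$. Lemma 2 then reduces $f$ to at most $f(1-s/48)$, so $f^{-2}$ increases by at least $s/(24f^2)=c/\Gamma^2$. At the end, $f^{-2}\ge cK/\Gamma^2$.

The claim about $\hat f$ follows from (G2) and $r\le\sqrt{2\pi}f$. ∎

**Lemma 4 (Estimation).** Let $\hat\mu'$ be the output of step 5. Given (2) and the conclusions of Lemma 3, with probability at least $1-e^{-2L}$,
$$Z:=\max_a|\langle p_a,\hat\mu'-\mu\rangle|\le\epsilon/64.$$

*Proof.* Condition on steps 1–3. Then $Z$ is a seminorm of the sum of the independent centered vectors $X_t=W^{-1/2}J_t(y_t-\mu)$.

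For each list entry, consider the empirical second moment of its observed noise in step 4. Let $\zeta$ be the largest entrywise deviation of these matrices from their means. Since $\Sigma_a+m\zeta I\preceq(1+m\zeta/\lambda)(\Sigma_a+\lambda I)$, (2) gives
$$\sum_tX_tX_t^\top\preceq(1+m\zeta/\lambda)I.$$
Each entry is played at least $N_0$ times. For $q=\lceil L\rceil$, Bernstein's inequality and a union bound therefore give $\|\zeta\|_{L_q}\lesssim\lambda/m$.

By symmetrization, multiplying the $X_t$ by independent standard Gaussian scalars reduces the $L_q$ norm of the seminorm by at most a constant factor. Conditionally on the $X_t$, the resulting sum is Gaussian with the covariance just bounded. By (G1)–(G3) and $W\succeq NV$,
$$\|Z\|_{L_q}\lesssim\sqrt q\,f(W)\lesssim\sqrt{L/N}\,f(V)\le2\epsilon/\sqrt{C_3}.$$
Markov's inequality for $Z^q$ finishes the proof. ∎

**Maintaining (1).** Write $e=\hat\mu'-\mu$. Lemma 4 and (1) give $|\langle a-\hat a,e\rangle|\le\frac3{128}(\epsilon+\Delta_a)$ for all $a$. Hence $|\langle a-a^*,e\rangle|\le(\epsilon+\Delta_a)/20$. The new estimated gap is
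$$\max_b\langle b-a^*,\hat\mu'\rangle+\Delta_a-\langle a-a^*,e\rangle ,$$
and its first term lies in $[0,\epsilon/20]$. It differs from $\Delta_a$ by at most $\epsilon/10+\Delta_a/20$, which proves (1) for $\epsilon/2$.

**Regret.** There are $O(L)$ epochs, so all failure events together contribute $O(m)$. Outside them, (1) gives $w_a\Delta_a\le2\epsilon$ and $\Delta_{\hat a}\le\epsilon$.

The list has at most $3K$ entries. Step 4 begins with at least $KN$ plays of $\hat a$, so its other entries are reached only if $KN\le T$. The regret of an epoch, whether or not it is completed, is thus at most
$$6\epsilon\min\{KN,T\}+O(mKN_0)\ \lesssim\ \min\{L\Gamma^2/\epsilon,\ \epsilon T\}+mKN_0,$$
where we used Lemma 3. Summing over the geometric sequence of $\epsilon$ gives $O(\Gamma\sqrt{TL}+mKN_0L)$, which is the stated bound. The rounds after the loop add at most $1$.

**Oracle Complexity Bounds.** Initialization uses $d$ queries. Each epoch uses one query and $2K$ bisections of $O(L)$ queries each. The total is $O(KL^2)=O(dL^4)$, which also bounds the adaptivity complexity. All other operations are sampling and linear algebra. ∎

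### A.4 Proof of Theorems 2 and 3

We first study a normalized problem. Let $\mathcal B$ be finite. Each $a\in\mathcal B$ has a feature $\phi_a\in\mathbb R^n$ and a matrix $A_a$ with $\|A_a\|_F\le1$. Under parameter $\theta$, the action has value $\langle\phi_a,\theta\rangle$, and playing it reveals $A_a\theta$ plus fresh standard Gaussian noise.

An *experiment* is any randomized adaptive rule for playing $T$ actions. Its transcript $D$ includes its random seed. We derive consequences of the following hypothesis, where $\kappa>0$ and $s_0=4n/\sqrt T$.

**(H)** For every nonempty $\mathcal C\subseteq\mathcal B$, some experiment outputs an action of $\mathcal C$ whose expected gap to the best action of $\mathcal C$ is at most $\kappa/\sqrt T$, for all $\|\theta\|\le s_0$.

**Lemma 5 (Information Bound).** For every finitely supported prior with $\|\theta\|\le s$ and every experiment, $\mathsf I(\theta;D)\le s\sqrt T/2$.

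*Proof.* Let $P_t$ be the posterior covariance before round $t$, let $A$ be the matrix played, and put $Q=AP_tA^\top$. Given the past, the information gained is at most $\frac12\log\det(I+Q)$. By $\log(1+x)\le x/\sqrt{1+x}$ and Cauchy–Schwarz,
$$\log\det(I+Q)\le\operatorname{tr}\big(A\cdot P_tA^\top(I+Q)^{-1/2}\big)\le\sqrt{\delta_t},\qquad \delta_t=\operatorname{tr}\big(P_tA^\top(I+Q)^{-1}AP_t\big).$$
The best affine update reduces the mean squared error by $\delta_t$, and the posterior mean does at least as well. Hence $\sum_t\mathbb E\delta_t\le s^2$. Sum over $t$ and apply Cauchy–Schwarz again. ∎

The next lemma is a soft-covering statement. It must hold uniformly over experiments, because the learner sees the list before choosing one.

**Lemma 6 (Hiding an Action).** Let $(\theta,a)$ have finite support, with $\|\theta\|\le s_0$. Suppose $\mathsf I(a;D)\le\iota$ for every experiment run on $\theta$. Draw i.i.d. copies $(\theta_j,a_j)_{j\le M}$ and an independent uniform index $j^*$, where $\log M\ge C_4(\iota+\log(2n))$. A learner that sees $a_1,\dots,a_M$ and then runs an experiment on $\theta_{j^*}$ identifies $j^*$ with probability at most $1/4$.

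*Proof.* Let $\nu$ be the law of $a$. Under any experiment, the likelihood of $\theta$ is proportional to
$$\mathcal L_{z,G}(\theta)=\exp\big(\langle z,\theta\rangle-\tfrac12\theta^\top G\theta\big),\qquad z=\sum_tA_t^\top y_t,\quad G=\sum_tA_t^\top A_t,$$
where $A_t$ and $y_t$ are the matrix and observation of round $t$. Put $\tau=32(\iota+1)$ and
$$\Lambda_{z,G}(b)=\frac{\mathbb E[\mathcal L_{z,G}(\theta)\mid a=b]}{\mathbb E\mathcal L_{z,G}(\theta)},\qquad \bar\Lambda=\min\{\Lambda,e^\tau\}.$$
These functions do not depend on the experiment, and $\mathbb E_\nu\Lambda=1$.

Let $\mathcal U=\{(z,G):\|z\|\le s_0T+6\sqrt T,\ \|G\|_F\le T\}$. The martingale sum $z-G\theta$ has second moment at most $T$. Every experiment therefore ends in $\mathcal U$ with probability at least $35/36$.

In the variables $(s_0z,s_0^2G)$, the set $\mathcal U$ has radius $O(n^2)$ and dimension at most $2n^2$, and $\bar\Lambda(b)$ is $3e^\tau$-Lipschitz. Apply Hoeffding's inequality on a net of mesh $ce^{-\tau}$. For large $C_4$ we have $M\ge Ce^{2\tau}n^2(\tau+\log(2n))$. So, with probability at least $31/32$ over the list,
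$$\frac1M\sum_j\bar\Lambda_{z,G}(a_j)\ge\mathbb E_\nu\bar\Lambda_{z,G}-\frac1{32}\quad\text{for all }(z,G)\in\mathcal U.\tag{4}$$

Fix a list satisfying (4). This fixes the learner's experiment. Let $P_D$ be the law of its transcript when it is run on a fresh copy of $\theta$. Given the list and $j^*=j$, the actual transcript has density $\Lambda(a_j)$ with respect to $P_D$. For the learner's guess $\hat\jmath$, we obtain
$$\mathbb P(\hat\jmath\ne j^*)=\mathbb E_{P_D}\frac1M\sum_{j\ne\hat\jmath}\Lambda(a_j)\ge\mathbb E_{P_D}\mathbb E_\nu\bar\Lambda-\frac1{32}-\frac1{36}-\frac{e^\tau}M.$$

Under the joint law of a fresh $(a,D)$, the variable $\log\Lambda(a)$ has mean $\mathsf I(a;D)\le\iota$. Its negative part has mean at most $1/e$. By Markov's inequality,
$$\mathbb E_{P_D}\mathbb E_\nu\bar\Lambda\ge\mathbb P(\log\Lambda(a)\le\tau)\ge31/32.$$
The error probability on such a list is thus at least $7/8$. Overall it is at least $\frac{31}{32}\cdot\frac78>\frac34$. ∎

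**Lemma 7 (Few Wide Directions).** Under (H), for each integer $1\le j\le n$ there is a subspace of dimension less than $j$ such that the features, projected onto its orthogonal complement, have diameter at most $8\kappa/\sqrt j$. In particular, the features have diameter at most $8\kappa$.

*Proof.* Let $u_1,\dots,u_j$ be orthonormal and $s=\frac12\sqrt{j/T}$. Let $P_\theta$ be the transcript law of the experiment for $\mathcal C=\mathcal B$. Then
$$\mathrm{KL}(P_0\|P_{\pm su_i})=\frac{s^2}2\,\mathbb E_0\sum_t\|A_tu_i\|^2.$$
These quantities sum over $i$ to at most $j/8$. By Pinsker's inequality, some $i$ has $\mathrm{TV}(P_{su_i},P_{-su_i})\le1/2$.

Let $\omega$ be the width of the features in direction $u_i$. The gaps of any action under $su_i$ and $-su_i$ sum to $s\omega$. Hence $2\kappa/\sqrt T\ge s\omega/2$, that is, $\omega\le8\kappa/\sqrt j$. A maximal orthonormal family of wider directions therefore has fewer than $j$ members. Take its span. ∎

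For a distribution $\nu$ on $\mathcal B$, define the compact convex set
$$Z_R(\nu)=\{\mathbb E_{\nu'}\phi_a:\ \nu'\text{ is a distribution with }\nu'\le e^R\nu\}.$$
For uniform $\nu$ and $R=\log|\mathcal B|$, this is the whole convex hull of the features. The main step shows that $R$ can be halved at a cost that does not depend on $R$.

**Lemma 8 (Halving).** Assume (H). Let $1\le k\le n$, $\rho=\kappa/k$ and $R\ge C_5\log(2n)$. For every finite family $(x_i)$ in $Z_R(\nu_0)$, there is a distribution $\nu$ such that at least an $e^{-Ck}$ fraction of the family lies within distance $2\rho\log(8en)$ of $Z_{R/2}(\nu)$.

*Proof.* Choose $\nu_i\le e^R\nu_0$ with feature mean $x_i$. Let $P$ be uniform on the indices. For a distribution $Q$ on the indices, write $\nu_Q=\sum_iQ_i\nu_i$.

*Step 1: a prior under which a sampled action is hard to learn.* Put $\beta=16C_4k/R$. Let $Q$ maximize
$$\Xi(Q)=\beta\,\mathrm{KL}(\nu_Q\|\nu_0)-\mathrm{KL}(Q\|P).$$
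Since $\Xi(Q)\ge\Xi(P)\ge0$,
$$\mathrm{KL}(Q\|P)\le\beta R=16C_4k.\tag{5}$$
Draw $i\sim Q$ and then $a\sim\nu_i$. Let $D$ be conditionally independent of $a$ given $i$, and let $Q_D$ be the posterior of $i$. Then $\mathbb E\,\Xi(Q_D)=\Xi(Q)+\beta\,\mathsf I(a;D)-\mathsf I(i;D)$. The maximality of $Q$ gives
$$\mathsf I(a;D)\le\mathsf I(i;D)/\beta.\tag{6}$$

*Step 2: separating directions.* Set $\nu=\nu_Q$ and $Z=Z_{R/2}(\nu)$. Choose $\|u_i\|\le1$ such that
$$\langle u_i,x_i\rangle-q_i=\operatorname{dist}(x_i,Z),\qquad q_i=\max_{x\in Z}\langle u_i,x\rangle.$$
We have
$$\nu\{b:\langle u_i,\phi_b\rangle>q_i\}<e^{-R/2}.\tag{7}$$
Otherwise, conditioning $\nu$ on this set would give a point of $Z$ with value above $q_i$. Put $Y=\langle u_i,\phi_a\rangle-q_i$. Then $\mathbb E[Y\mid i]=\operatorname{dist}(x_i,Z)$, and $Y\le8\kappa$ by Lemma 7.

*Step 3: a tail bound.* We claim that $\mathbb P(Y\ge v)\le\rho/v$ for $v\in[\rho,8\kappa]$. Suppose instead that $p=\mathbb P(Y\ge v)>\rho/v$. Then $p\ge1/(8n)$. Define
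$$\theta=\frac{4\kappa}{v\sqrt T}\,u_i,\qquad B=\mathbf 1\{Y\ge v\}.$$
We have $\|\theta\|\le s_0$. For every experiment, $\mathsf I(i;D)=\mathsf I(\theta;D)$, so Lemma 5 and (6) give
$$\mathsf I(a;D)\le\frac{2\kappa}{v\beta}\le\frac{pR}{8C_4}.$$
The entropy of $B$ is at most $p\log(e/p)$. Thus
$$p\,\mathsf I(a;D\mid B=1)\le\mathsf I(a,B;D)\le\mathsf I(a;D)+p\log(e/p).$$
Conditionally on $B=1$, the pair $(\theta,a)$ therefore satisfies the hypothesis of Lemma 6 with $\iota=R/(8C_4)+\log(8en)$. For large $C_5$, we may take $M=\lceil e^{R/4}\rceil$.

Draw $M$ independent copies of $(i,\theta,a)$ conditioned on $B=1$, and let $\mathcal C$ be the set of their actions. Run the procedure of (H) for $\mathcal C$ on the parameter of a uniformly chosen copy $j^*$. Let $\hat\jmath$ be the first list position holding its output. By Lemma 6, $\mathbb P(\hat\jmath=j^*)\le1/4$.

Let $i$ now denote the index in copy $j^*$. Each of the other actions is independent of $i$ and has law at most $\nu/p$. By (7), the probability that any of them has $\langle u_i,\phi_b\rangle>q_i$ is at most $8nMe^{-R/2}\le1/4$.

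With probability at least $1/2$, the output therefore has $\langle u_i,\phi_b\rangle\le q_i$, while the action of copy $j^*$ reaches $q_i+v$. The expected gap is at least $2\kappa/\sqrt T$. This contradicts (H) and proves the claim.

*Step 4: conclusion.* Integrating the tail bound gives $\mathbb E_Q\operatorname{dist}(x_i,Z)\le\rho\log(8en)$. The set $E$ of indices within twice this distance has $Q(E)\ge1/2$. Data processing gives $\mathrm{KL}(Q\|P)\ge\frac12\log(1/P(E))-\log2$. By (5), $P(E)\ge e^{-Ck}$. ∎

**Lemma 9 (Packing).** Assume (H), and let $\ell\ge\log(en)+\log\log(e|\mathcal B|)$. If the convex hull of the features contains at least $e^n$ points at pairwise distance at least $\rho_0$, then $\kappa\ge cn\rho_0/\ell^3$.

*Proof.* Put $\rho=\rho_0/(C_6\ell^2)$ and $k=\kappa/\rho$, with $C_6$ large. Lemma 7 gives $\rho_0\le8\kappa$, so $k\ge1$. If $k>n$, we are done.

Otherwise, start from uniform $\nu$ and $R=\log|\mathcal B|$. While $R\ge C_5\log(2n)$, apply Lemma 8 and move each retained point to its nearest point in the new set. There are $O(\ell)$ steps, so each point moves by $O(\rho\ell^2)\le\rho_0/4$ in total. We end with at least $e^{n-Ck\ell}$ points, separated by $\rho_0/2$, in a set $Z=Z_R(\nu)$ with $R\lesssim\ell$.

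Apply Lemma 7 with $j=\lceil k\rceil$. The projection of $Z$ onto the resulting subspace is covered by $(1+16k)^k$ balls of radius $\rho$. Let $\Pi$ project onto the complement, fix $a_0\in\mathcal B$, and put $r=8\kappa/\sqrt k$. For every $t>0$, Jensen's inequality gives
$$\mathbb E\sup_{x\in Z}\langle g,\Pi(x-\phi_{a_0})\rangle\le\frac1t\Big(R+\log\mathbb E\,\mathbb E_\nu e^{t\langle g,\Pi(\phi_a-\phi_{a_0})\rangle}\Big)\le\frac Rt+\frac{tr^2}2.$$
The Gaussian width of $\Pi Z$ is thus at most $r\sqrt{2R}$. By (G4), $\Pi Z$ is covered by $e^{CkR}$ balls of radius $\rho$.

Consequently, $Z$ is covered by $e^{Ck\ell}$ balls of radius $\sqrt2\rho<\rho_0/4$. Each contains at most one retained point. Hence $n\lesssim k\ell$, which is the claim. ∎

**Proof of Theorem 2.** Choose $\mathcal B\subseteq\mathcal A$ with $\gamma(\mathcal B,\Sigma)=\Gamma$, and work on its arms. Let $\ell=\log(ed)+\log\log(e|\mathcal A|)\le2\log(ed)$.

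*Normalization.* Let $V_0$ be the information matrix of the uniform design on at most $d$ actions of $\mathcal B$ that cover these arms. Since $\Sigma_a\preceq mI$, we have $V_0\succeq I/(md)$. Among matrices $V=V_0+\sum_a\pi_aF_a$, with $\pi$ any distribution on $\mathcal B$, choose one minimizing
$$w=\mathbb E\max_{a\in\mathcal B}\langle V^{-1/2}a,g\rangle .$$
Since $V/2$ comes from a design, $w\ge\Gamma/\sqrt2$.

Let $a(g)$ be the maximizer, $H=\mathbb E[V^{-1/2}a(g)g^\top]$ and $\tilde F_b=V^{-1/2}F_bV^{-1/2}$. The derivative of the objective in the direction $F_b$ is $-\frac12\operatorname{tr}(H\tilde F_b)$. First-order optimality gives
$$\operatorname{tr}(H\tilde F_b)\le\sum_a\pi_a\operatorname{tr}(H\tilde F_a)\le\operatorname{tr}H=w\quad\text{for all }b\in\mathcal B.\tag{8}$$

Let $h_1\ge h_2\ge\cdots$ be the eigenvalues of $H$. As $\sum_{i\le d}1/i\le\ell$, some $n$ has $nh_n\ge w/\ell$. Let the columns of $U$ be the first $n$ eigenvectors, and define
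$$\Phi=\frac{V^{-1/2}U}{\sqrt{n\ell}},\qquad \mu=\Phi\theta,\qquad \phi_a=\Phi^\top a.$$
After whitening by $\Sigma_b^{-1/2}$, the observation of action $b$ is $A_b\theta$ plus standard Gaussian noise. By (8),
$$\|A_b\|_F^2=\operatorname{tr}(\Phi^\top F_b\Phi)\le\frac{w}{nh_n\ell}\le1.$$
If $\|\theta\|\le s_0$, then $\|\mu\|\le4\sqrt{md^2/T}\le1$, so this mean vector is admissible.

Fix any $\kappa>\mathcal R_T^{\rm her}(\mathcal A,\Sigma)/\sqrt T$. For each $\mathcal C\subseteq\mathcal B$, run an algorithm with worst-case regret at most $\kappa\sqrt T$, and output its action from a uniformly random round. This establishes (H).

*A large packing.* Let $\mathcal K$ be the convex hull of the features, and fix $a_0\in\mathcal B$. The map $G(g)=\phi_{a(g)}-\phi_{a_0}$ takes values in $\mathcal K-\mathcal K$, and
$$\mathbb E[G(g)g^\top]=U^\top H/\sqrt{n\ell}.$$
This matrix has rank $n$, so $\mathcal K-\mathcal K$ is the unit ball of a norm on $\mathbb R^n$. By (G5) and Markov's inequality, the vector
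$$X=\frac{c\,U^\top Hg}{\ell^{3/2}\sqrt n}$$
belongs to $\mathcal K-\mathcal K$ with probability at least $1/2$. Its coordinates are independent Gaussians with standard deviations at least $\sigma=ch_n/(\ell^{3/2}\sqrt n)$.

Put $\rho_0=\sigma\sqrt n/(2e^{7/2})$. Multiplying the maximum density by the volume shows that any ball of radius $2\rho_0$ contains $X$ with probability at most $(4e\rho_0^2/(n\sigma^2))^{n/2}=e^{-3n}$.

Let $\mathcal X$ be a maximal $\rho_0$-separated subset of $\mathcal K$. Balls of radius $2\rho_0$ centered on $\mathcal X-\mathcal X$ cover $\mathcal K-\mathcal K$. Hence $|\mathcal X|^2e^{-3n}\ge1/2$, and so $|\mathcal X|\ge e^n$. Lemma 9 gives
$$\kappa\ \gtrsim\ \frac{n\rho_0}{\ell^3}\ \gtrsim\ \frac{nh_n}{\ell^{9/2}}\ \gtrsim\ \frac{\Gamma}{\ell^{11/2}}.$$
Let $\kappa$ decrease to $\mathcal R_T^{\rm her}(\mathcal A,\Sigma)/\sqrt T$. ∎

**Proof of Theorem 3.** We may assume $\Gamma>0$. Repeat the preceding proof in the span of $\mathcal B$, with $A_b=b^\top\Phi$. Take $V_0$ from a design maximizing the determinant. Its first-order condition gives $a^\top V_0^{-1}a\le d$ for all $a\in\mathcal B$. For $\|\theta\|\le s_0$, we then have $|\langle a,\Phi\theta\rangle|\le4d/\sqrt T\le1$, so all parameters used are admissible. The other steps are unchanged. ∎
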